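# Which Gates Make Deep Boolean Circuits Hard to Learn by Injecting Values?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study exact learning of acyclic Boolean circuits of unrestricted depth from value injection queries alone. Angluin, Aspnes, Chen and Wu gave algorithms for shallow circuits and showed that deep AND/OR circuits are hard. We prove three dichotomies for classes of gates. In each, learning either takes polynomial time or is NP-hard, whatever the form of the hypothesis.

1. If a gate may read a wire more than once, the polynomial side consists of the subclasses of OR/NOR/XOR/XNOR and of AND/NAND/XOR/XNOR. In particular, NAND circuits of any depth and fan-in are learnable.
2. If the inputs of a gate must be distinct and the class is closed under projection, the polynomial side is described by matroids. The gates must compute parities of matroid rank functions, with a common neutral input value, and every minimal dependent set must have bounded size or a complement of bounded rank.
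3. If the inputs must be distinct and the class is finite, a decidable criterion separates the two sides.

Under the Exponential Time Hypothesis, the hard classes admit no polynomial time algorithm for circuits with $N$ wires under any depth bound $\omega(\log N)$. Finally, we show unconditionally that unbounded fan-in AND/OR circuits of fixed depth $d\ge3$ require $\Omega(N^{d-2})$ queries.

## 1 Introduction

We ask when a bound on depth is needed to learn a circuit with value injection queries. In such a query the learner forces values onto any wires it likes, and sees only the output.

The model is due to Angluin, Aspnes, Chen and Wu [1], who were motivated by experiments that disrupt or overexpress genes in a regulatory network. They learn in polynomial time all circuits of constant fan-in and logarithmic depth, and all AND/OR/NOT circuits of constant depth. They also show that deep AND/OR circuits are NP-hard to learn with fan-in 2, and need exponentially many queries with unbounded fan-in. To remove the depth bounds, they add equivalence queries or pass to a synchronous model.

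Angluin, Aspnes, Chen and Reyzin [2] restrict the graph instead. They learn constant fan-in circuits of any depth that are transitively reduced or have bounded shortcut width. Later work treats probabilistic gates [3] and social networks, whose nodes act as noisy OR gates [4]. We know of no earlier classification of gates in this model.

When only the inputs of a circuit can be set, the role of the gates is well understood. Dalmau [7] proved that circuits over a finite basis are either learnable or cryptographically hard to predict; see ten Cate [6] for a recent treatment. The outcome there depends only on which functions the basis generates. This suggests a question: *which gates make deep circuits hard when values can be injected?*

Expressive power turns out not to decide the matter. NAND generates every Boolean function, yet we learn NAND circuits of any depth and fan-in with $O(N^4)$ queries. The hardness of AND/OR circuits does not transfer, because an OR built from NANDs has inner wires that the learner can override.

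Our lower bounds show how few such exceptions there are. If gates may repeat inputs, every class outside two explicit families is hard. If they may not, further learnable gates appear, such as $x\oplus yz$ and the gate that tests whether exactly one input is 1. These gates compute the parity of a matroid rank. For classes closed under projection, we identify exactly which matroids can occur.

The results also show that the two depth bounds of [1] are tight. Under the Exponential Time Hypothesis, logarithmic depth is the limit for every finite class that needs a depth bound at all. For unbounded fan-in AND/OR circuits, constant depth is the limit unconditionally.

## 2 The Model

### 2.1 Circuits

A *class* $\mathcal F$ is a set of Boolean functions. We assume that it contains the two constants of fan-in zero. A *gate* is a function applied to a list of distinct wires, its inputs. A *circuit* over $\mathcal F$ has a set of $N$ wires, one of which is the output, and a gate from $\mathcal F$ for each wire. The graph with an edge from each input of a gate to the gate's wire is acyclic. The *depth* is the length of its longest path.

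A *projection* of a function fixes zero or more arguments to constants. An *identification* substitutes a single variable for several arguments. The definition in [1] does not forbid repeated inputs. Allowing them amounts to closing $\mathcal F$ under identification, so our convention covers that case too.

A function is *sensitive* to $u$, at given values of its other arguments, if flipping $u$ flips its value. It *depends* on $u$ if it is sensitive to $u$ somewhere.

### 2.2 Behavior and queries

An *experiment* $s$ fixes some wires to 0 or 1 and leaves the others *free*. A free wire takes the value computed by its gate. A *value injection query* (VIQ) returns the resulting output value $C(s)$. Two circuits on the same wires are *equivalent* if they agree on all experiments. An experiment on which they disagree *separates* them.

Write $s|_{w=\sigma}$ for $s$ with $w$ fixed to $\sigma$. A gate $g$ is *wrong* for a wire $w$ of $C$ if some experiment $s$ leaves $w$ free, fixes all inputs of $g$, and satisfies $C(s)\ne C(s|_{w=g(s)})$. We use the following fact.

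**Proposition 1** ([1, Lemma 10]). *If $C'$ is an acyclic circuit on the wires of $C$, and no gate of $C'$ is wrong for its wire in $C$, then $C'$ is equivalent to $C$.*

### 2.3 The problem

We call $\mathcal F$ *learnable* if an algorithm, given the wires and VIQ access to any circuit over $\mathcal F$, finds an equivalent circuit in time polynomial in $N$. The gates of the hypothesis may be any functions given by polynomial size Boolean circuits. Our lower bounds allow any description of a behavior as the hypothesis.

All our reductions have the same form. We call $\mathcal F$ *hard* if there are polynomial time procedures with the following properties.

- Given a 3-CNF formula $\varphi$ with $m$ clauses, they build at most two circuits over $\mathcal F$, each with $O(m)$ wires, and answer VIQs on them.
- They map each experiment on these circuits to a truth assignment for $\varphi$.
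- If $\varphi$ is satisfiable, one of the circuits has a *rival*. This is an inequivalent circuit over $\mathcal F$ on the same wires, such that every experiment separating the two is mapped to a satisfying assignment.

We use the Exponential Time Hypothesis (ETH) in the equivalent form given by [11]: for some $\delta>0$, no deterministic algorithm solves 3-SAT with $m$ clauses in time $O(2^{\delta m})$.

**Proposition 2.** *Let $\mathcal F$ be hard. Then $\mathcal F$ is not learnable unless $\mathrm P=\mathrm{NP}$, and not learnable by a randomized algorithm with success probability $2/3$ unless $\mathrm{RP}=\mathrm{NP}$. Under ETH, if $d(N)/\log N\to\infty$, no deterministic polynomial time algorithm learns the circuits over $\mathcal F$ of depth at most $d(N)$.*

*Proof.* Run the learner on each circuit, and check the assignment obtained from each query. A run that never separates the circuit from its rival would give the same hypothesis for both, and so fails on one. Hence, if $\varphi$ is satisfiable, a deterministic learner reveals a satisfying assignment. A randomized learner does so with probability at least $1/3$.

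For the last claim, fix $\varepsilon>0$ and add isolated wires until $N=2^{\lceil\varepsilon m\rceil}$. The circuits and the rival have depth $O(m)$, which is at most $d(N)$ for large $m$. This solves 3-SAT in time $2^{O(\varepsilon m)}$ for every $\varepsilon>0$. □

## 3 Result summary

Let $\mathcal O$ consist of the functions that, after irrelevant arguments are discarded, are a constant or an OR, NOR, XOR or XNOR of any number of arguments. Define $\mathcal A$ in the same way from AND, NAND, XOR and XNOR. Both contain NOT. Table 1 lists the dichotomies; its remaining terms are defined below.

**Table 1: Learning circuits of unrestricted depth with VIQs**

| Inputs of a gate | Class | Learnable if | Otherwise | Reference |
|---|---|---|---|---|
| Distinct | Finite | it is tame | Hard | Theorem 13 |
| Distinct | Closed under projection | for some $b,c$, all gates are $c$-narrow rank gates with neutral value $b$ | Hard | Theorem 14 |
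| May repeat | Any | it lies in $\mathcal O$ or in $\mathcal A$ | Hard | Theorem 16 |

Section 4 proves the lower bounds, including the query bound for AND/OR circuits (Theorem 8). Section 5 gives the algorithms, and Section 6 shows that they meet the lower bounds. We do not classify gates over larger alphabets, or infinite classes closed under neither projection nor identification.

### 3.1 Rank gates

We use standard matroid notions [12]. Since the word "circuit" is taken, we call a minimal dependent set a *cycle*. We write $X+u$ and $X-u$ for adding and removing an element.

A function $f$ of the variables $E$ is a *rank gate with neutral value $b$* if, for some matroid on $E$ with rank function $r$ and some bit $\epsilon$,

$$f(x)=\epsilon+r(\{e\in E:x_e\ne b\})\pmod 2 .$$

For $c\ge1$, the matroid and the gate are *$c$-narrow* if every cycle $K$ satisfies

$$|K|\le c\qquad\text{or}\qquad r(E\setminus K)\le c .$$

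With neutral value 0, the rank functions $\min(|X|,1)$, $\min(|X|,2)$ and $|X|$ give OR, the exactly-one gate and XOR. All three are 3-narrow at every fan-in. AND and $x\oplus yz$ are rank gates with neutral value 1.

Fixing a variable to $b$ deletes it from the matroid. Fixing it to $1-b$ contracts it, and may change $\epsilon$. Complementing the values on all wires exchanges the two neutral values, so in proofs we take $b=0$.

**Lemma 3.** *A function $f$ is a rank gate with neutral value $b$ if and only if the following holds: whenever a projection of $f$ depends on a variable, it is sensitive to that variable when all its other variables equal $b$.*

*Proof.* Let $b=0$, and identify an input with its set of ones. For $u\notin X$, put $\delta_u(X)=f(X+u)\oplus f(X)$. The stated condition says exactly that $\delta_u(X)\le\delta_u(X')$ whenever $X'\subseteq X$. For a rank gate, $\delta_u(X)=r(X+u)-r(X)$, so the condition follows from submodularity.

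Conversely, assume the condition. We claim that, as integers,

$$\delta_u(X)+\delta_v(X+u)=\delta_v(X)+\delta_u(X+v).$$

The two sides have the same parity, so they could differ only by being 2 and 0. But if the left side is 2, then $\delta_v(X)\ge\delta_v(X+u)=1$, and the other case is symmetric.

Thus the number $r(X)$ of times $f$ changes value, as the elements of $X$ are added one at a time to $\emptyset$, does not depend on their order. We have $r(\emptyset)=0$, and the increments of $r$ lie in $\{0,1\}$ and are nonincreasing. So $r$ is a matroid rank function, and $f(X)\equiv f(\emptyset)+r(X)\pmod 2$. □

### 3.2 Tame classes

Let $Z$ be a finite set of variables and $a$ an assignment to $Z$. A *probe* is a pair $(h,u)$, where $h$ is a gate from $\mathcal F$ on variables inside or outside $Z$, and $u\notin Z$ is one of its inputs. Write $h|_a$ for $h$ with the values of $a$ substituted. Let $L(a)$ be the set of probes for which $h|_a$ depends on $u$.

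The assignment $a$ is *$b$-tame* if, for every $(h,u)\in L(a)$, the function $h|_a$ is sensitive to $u$ when all its other variables equal $b$. It is *tame* if it is 0-tame or 1-tame. By Lemma 3, every assignment is $b$-tame for a class of rank gates with neutral value $b$.

A finite class is *tame* if the following holds for all gates $g,g'$ from the class. Let $Z$ be the union of their inputs, and let $D$ be the set of assignments to $Z$ on which they differ. Then

$$\text{for every }a\in D\text{ there is a tame }a'\in D\text{ with }L(a)\subseteq L(a').$$

If the fan-in is at most $k$, it suffices to consider $Z$ and $k$ further variables. Tameness is therefore decidable from the truth tables.

Taking $g,g'$ to be the two constants shows that in a tame class the empty assignment is tame. This already excludes any class containing three-input majority, the multiplexer, or $x\wedge\neg y$.

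A tame class need not consist of rank gates. Take the constants and the four-input gate that tests whether the number of ones is $1 \bmod 3$. An assignment $a$ with at most one 1 is 0-tame, and $L(a)$ contains every probe. Any two gates that differ do so on such an assignment, so the class is tame. But the gate has both AND and NOR as projections, so by Lemma 3 it is not a rank gate.

### 3.3 Relation to earlier techniques

The filter in Section 4.1 generalizes the gadget chain of [1, Theorem 3]. Encoding truth values by two satisfiable but incompatible conditions is the idea behind the dichotomy for existential positive logic of Bodirsky, Hermann and Richoux [5].

Our algorithms use the test paths of [1], a form of path sensitization [10], and grow them backward from the output as in [1, 2, 4]. The last step of Theorem 11 follows CircuitBuilder [1]. The local search in Theorem 12 resembles the sparse–dense partition algorithm of Feder, Hell, Klein and Motwani [9].

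## 4 Which Classes Cannot Be Learned Efficiently?

### 4.1 A filter

Fix a set of *control wires*, each carrying the constant gate 0. A *condition* is a predicate on their values of the form "$h$ is sensitive to $u$". Here $h$ is a gate from $\mathcal F$, its input $u$ is a placeholder, and its other inputs are control wires.

When we compare two evaluations, we call a wire *split* if its two values differ.

**Lemma 4.** *Suppose some function in $\mathcal F$ depends on at least two arguments. Let $\Phi$ be an AND/OR formula of conditions. For each gate $g$ on the control wires there is a circuit $C_\Phi[g]$, with $O(|\Phi|)$ further wires, in which one wire carries $g$ and all other gates are from $\mathcal F$ and do not depend on the choice of $g$. For any $g,g'$:*

*(a) If an experiment separates $C_\Phi[g]$ and $C_\Phi[g']$, then its control values $y$ satisfy $\Phi$, and $g(y)\ne g'(y)$.*

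*(b) If some $y$ satisfies $\Phi$ and $g(y)\ne g'(y)$, then the two circuits are inequivalent.*

*Proof.* We build a network with an entry wire and an exit wire, by recursion on $\Phi$, taking its connectives to be binary.

- For a condition, the exit is a new wire with gate $h$, with the entry in place of $u$.
- For a conjunction, the exit of the first network is the entry of the second.
- For a disjunction, the two networks share their entry. Their exits feed two relevant arguments of a fixed function in $\mathcal F$, whose other arguments are new constant wires. The wire carrying this gate is the exit.

In $C_\Phi[g]$, the entry of the whole network carries $g$, and its exit is the output.

Evaluate the two circuits on one experiment. Control wires are never split. By induction on $\Phi$, if the exit of a network is split, then its entry is split and its formula holds. This proves (a).

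For (b), fix the control wires to $y$. By induction, a network whose formula holds can be made to copy or negate its entry. For a disjunction, do this in a satisfied branch. Then fix the other branch's exit and the new constant wires so that the merging gate is sensitive to the satisfied branch. □

### 4.2 Classes that are not tame

**Theorem 5.** *Every finite class that is not tame is hard.*

*Proof.* Let $k$ be the maximum fan-in. Choose $g,g',Z,D$ and $a\in D$ violating the definition. Replacing $a$ by a member of $D$ with a larger set $L$ preserves the violation, so assume that $L(a)$ is maximal under inclusion. Put

$$D_0=\{a'\in D:L(a')\supseteq L(a)\}.$$

Every $a'\in D_0$ has $L(a')=L(a)$, and none is tame. In particular, some function in the class depends on two arguments, so Lemma 4 applies.

Let $Y$ be a block of $2k$ new variables. Let $\psi_1(Z,Y),\dots,\psi_t(Z,Y)$ list the conditions given by the probes $(h,u)\in L(a)$ in which $u$ is a fixed placeholder and the other inputs lie in $Z\cup Y$. Every probe in $L(a)$ appears in this list after its variables outside $Z$ are renamed. We have two facts.

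1. An assignment $a'\in D$ lies in $D_0$ if and only if each $\psi_j(a',Y)$, taken separately, is satisfiable.
2. For $a'\in D_0$, the conjunction of all the $\psi_j(a',Y)$ is unsatisfiable.

The first restates the definition of $D_0$. For the second, a satisfying assignment would give some $k$ variables of $Y$ the same value $b$. Every probe in $L(a')=L(a)$ has a copy in the list that uses only those variables of $Y$. So $a'$ would be $b$-tame.

Let $\ell$ be least such that $\psi_1\wedge\dots\wedge\psi_\ell$ is unsatisfiable for every $a'\in D_0$. By the first fact, $\ell\ge2$. Put

$$\Phi_0=\psi_1\wedge\dots\wedge\psi_{\ell-1},\qquad \Phi_1=\psi_\ell .$$

These are incompatible at every member of $D_0$. By the choice of $\ell$, the formula $\Phi_0$ is satisfiable at some $a^*\in D_0$. By the first fact, so is $\Phi_1$.

Given a 3-CNF formula $\varphi$, take as control wires the set $Z$, a block $Y_i$ for each variable $x_i$, and $t$ more blocks $Y'_j$. Obtain $\widehat\varphi$ from $\varphi$ by replacing each literal $x_i$ with $\Phi_1(Z,Y_i)$ and each literal $\neg x_i$ with $\Phi_0(Z,Y_i)$. Let

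$$\Phi=\widehat\varphi\ \wedge\ \bigwedge_{j=1}^t\psi_j(Z,Y'_j).$$

The reduction builds $C_\Phi[g]$, which has $O(m)$ wires. It maps an experiment to the assignment in which $x_i$ is the truth value of $\Phi_1(Z,Y_i)$.

If $\varphi$ is satisfiable, then $\Phi$ can be satisfied with $Z=a^*$, so $C_\Phi[g']$ is inequivalent to $C_\Phi[g]$. In any separating experiment, $\Phi$ holds and the values of $Z$ lie in $D$. The conditions on the blocks $Y'_j$ force these values into $D_0$. Hence $\Phi_0(Z,Y_i)$ implies that $x_i$ is false. Since $\widehat\varphi$ holds, the assignment satisfies $\varphi$. Thus $C_\Phi[g']$ is a rival. □

### 4.3 Rank gates that are not narrow

Every finite class of rank gates with a common neutral value is tame. An infinite one can still be hard, because a large cycle can be hidden.

Given disjoint pairs, a *partial transversal* contains at most one element of each pair, and a *transversal* contains exactly one. A *paired cycle of order $n$* is a matroid on $n$ disjoint pairs in which some transversal is dependent, while every partial transversal with fewer than $n$ elements is independent.

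We use the sunflower lemma [8] in the following form. For all $k,q$, every sufficiently large family of distinct sets of size at most $k$ contains $q$ sets of equal size whose pairwise intersections all equal one common core. Their parts outside the core, called *petals*, are nonempty and disjoint.

**Lemma 6.** *Let $\mathcal M$ be a minor-closed class of matroids such that, for every $c$, some member is not $c$-narrow. Then $\mathcal M$ contains a paired cycle of every order.*

*Proof.* Suppose first that for every $n$ some member $M$ has a cycle $K$ with $|K|\ge n$ and $r(E)-r(K)\ge n$. Choose a set $J$ of $n$ elements independent in $M/K$. Contract all but $n$ elements of $K$, and delete everything outside $K\cup J$. The remainder of $K$ is the only cycle of this minor. Pairing it with $J$ gives a paired cycle of order $n$.

Otherwise there is a $k$ such that every cycle $Q$ of every member satisfies

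$$|Q|<k\qquad\text{or}\qquad r(Q)>r(E)-k. \tag{1}$$

Call $Q$ *short* if $|Q|<k$. Given $n$, put $p=n+k$. By hypothesis, some member $M$ has a cycle $K$ and a disjoint independent set $I$, both as large as we please in terms of $k$ and $p$. We may therefore assume that $K$ is not short and, by (1), that every cycle with at most $k^2+k$ elements is short.

*Claim. There are distinct $x_1,\dots,x_p\in K$ and distinct $y_1,\dots,y_p\in I$ such that every short cycle in $K\cup\{y_1,\dots,y_p\}$ contains some pair $\{x_i,y_i\}$.*

Let $I_0\subseteq I$ be maximal such that $K\cup I_0$ contains no short cycle. If $|I_0|\ge p$, take the $y_i$ from $I_0$ and the $x_i$ arbitrarily.

Assume $|I_0|<p$. Each $y\in I\setminus I_0$ lies in a short cycle $Q_y\subseteq K\cup I_0\cup\{y\}$. A given set equals $Q_y-y$ for fewer than $k$ elements $y$, since those elements are independent and lie in its closure. So, if $I$ is large enough, $2p$ of the sets $Q_y-y$ form a sunflower. Fewer than $p$ petals meet $I_0$. Choose $p$ other petals, belonging to $y_1,\dots,y_p$, and take $x_i$ from the $i$th. Then $x_i\in K$, and $x_i\in Q_{y_j}$ only when $i=j$.

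Suppose that a short cycle $Q\subseteq K\cup\{y_1,\dots,y_p\}$ contains no pair. Let $J=\{i:y_i\in Q\}$, and put

$$A=\Big(Q\cup\bigcup_{i\in J}Q_{y_i}\Big)\setminus\{y_i:i\in J\}.$$

This subset of $K\cup I_0$ has at most $k^2+k$ elements. Any cycle in it would be short, so it is independent. Form $A'$ from $A$ by replacing $x_i$ with $y_i$ for each $i\in J$. Since $Q_{y_i}-x_i\subseteq A'$ for these $i$, the set $A'$ spans $A$. As $|A'|=|A|$, it is independent. But $Q\subseteq A'$, a contradiction. This proves the claim.

Contract $K_0=K\setminus\{x_1,\dots,x_p\}$ and keep only the $p$ pairs. In this minor the transversal $\{x_1,\dots,x_p\}$ is dependent. Let $T$ be a smallest dependent partial transversal. Then $T\cup K_0$ contains a cycle $Q$ of $M$. By the claim, $Q$ is not short, so (1) gives

$$|T|+|K|-p\ \ge\ |Q|=r(Q)+1\ >\ r(E)-k+1\ \ge\ |K|-k .$$

Thus $|T|>n$. Keep $n$ of the pairs that $T$ meets, contract the other elements of $T$, and delete the rest. What remains of $T$ is a dependent transversal. Every smaller partial transversal is independent, by the choice of $T$. □

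**Theorem 7.** *Let $\mathcal F$ be a class of rank gates with a common neutral value, closed under projection. If there is no $c$ for which all its gates are $c$-narrow, then $\mathcal F$ is hard.*

*Proof.* Let the neutral value be 0. The matroids of $\mathcal F$ form a minor-closed class with arbitrarily large cycles. Restricting to a cycle and contracting it to two elements shows that $\mathcal F$ contains two-input OR or NOR. So Lemma 4 applies, and "$y=0$" is a condition for each control wire $y$. Restricting to $2n+1$ elements of a larger cycle, and then fixing one of them to 0 or 1, shows that $\mathcal F$ contains both XOR and XNOR of $2n$ inputs.

Let $\varphi$ have $m$ clauses and $n\le3m$ variables $x_i$. Take control wires $p_i,q_i$ for each $i$. We say that they *encode* $x$ if $p_i=x_i$ and $q_i=1-x_i$ for all $i$. Obtain $\widehat\varphi$ by replacing each literal $x_i$ with $q_i=0$ and each literal $\neg x_i$ with $p_i=0$. Let

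$$\Phi=\widehat\varphi\ \wedge\ \bigwedge_{i=1}^n(p_i=0\ \vee\ q_i=0).$$

Let $g_\epsilon$ be the parity of all control wires plus $\epsilon$. The reduction builds $C_\Phi[g_0]$ and $C_\Phi[g_1]$. It maps an experiment to the values of $p_1,\dots,p_n$.

Suppose $x$ satisfies $\varphi$. By Lemma 6, some gate $g'$ from $\mathcal F$ has a paired cycle of order $n$ as its matroid. Let $\epsilon$ be its constant bit. Attach its $i$th pair to $\{p_i,q_i\}$, in such a way that a dependent transversal is the set of ones in the encoding of $x$. This transversal has rank $n-1$. So $g'$ and $g_\epsilon$ differ on the encoding of $x$, which satisfies $\Phi$. Hence $C_\Phi[g']$ and $C_\Phi[g_\epsilon]$ are inequivalent.

In any separating experiment $\Phi$ holds, so the control wires with value 1 form a partial transversal. It is dependent, because $g'$ and $g_\epsilon$ agree on independent sets. It is therefore a transversal, and encodes an assignment. Since $\widehat\varphi$ holds, that assignment satisfies $\varphi$. Thus $C_\Phi[g']$ is a rival. □

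The reduction never has to find or evaluate $g'$, so the theorem needs no effective description of $\mathcal F$.

### 4.4 The exponents must grow

The next bound is information-theoretic.

**Theorem 8.** *Let $c\ge1$, $t\ge2$ and $N=2ct+2$. Any algorithm that succeeds with probability $2/3$ needs at least $t^c/3$ VIQs in the worst case to learn AND/OR circuits with $N$ wires and depth at most $c+2$. For $c\ge2$, the same bound holds for circuits of $c$-narrow rank gates with neutral value 0.*

*Proof.* Take $c$ blocks of $t$ control wires each, and a wire $w$ that forms layer 0. For $1\le j\le c$, layer $j$ has one wire for each member $y$ of block $j$. Its gate is the OR of all wires in layer $j-1$ and all members of block $j$ other than $y$. The output is the OR of layer $c$.

In the base circuit, $w$ carries the constant 0. For each set $S$ containing one wire from every block, let $C_S$ be the circuit in which $w$ carries the AND of $S$.

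Set exactly the control wires in $S$ to 1. Leave free $w$, the output and the layer wires corresponding to $S$, and fix the other layer wires to 0. This separates $C_S$ from the base circuit.

Conversely, in any experiment that separates them, $w$ and some wire of every layer are split. The first forces all of $S$ to be 1. The second allows at most one 1 in each block. So each experiment separates the base circuit from at most one $C_S$. On the base circuit, the learner must separate it from each of the $t^c$ circuits $C_S$ with probability at least $1/3$. The bound follows by linearity of expectation.

For the second claim, add the parity of all control wires, modulo 2, to the gate of $w$ in every circuit. The argument is unchanged. The gate of $w$ in $C_S$ is now a rank gate whose only cycle is $S$. □

For fixed $d\ge3$, AND/OR circuits of depth $d$ thus need $\Omega(N^{d-2})$ queries. The algorithm of [1, Section 5.4] uses $N^{d+O(1)}$, so its exponent is optimal up to an additive constant. No unbounded depth bound allows polynomially many queries.

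## 5 Learning deep circuits with experiments

Fix a target circuit $C$, and let $g_v$ be the gate of wire $v$. For an assignment $a$ to a set $Z$ of wires, let $G(a)$ be the graph on the wires outside $Z$ with an edge $u\to v$ whenever $g_v|_a$ depends on $u$. A wire is *visible under $a$* if it has a path to the output in $G(a)$. A wire visible under $a$ remains visible when $a$ is restricted to a subset of $Z$.

**Lemma 9.** *Suppose $g'$ is wrong for $w$, and let $Z$ be the union of the inputs of $g'$ and $g_w$. Then there is an assignment $a$ to $Z$ such that $g'(a)\ne g_w(a)$ and $w$ is visible under $a$.*

*Proof.* Let $s$ witness that $g'$ is wrong, and compare the evaluations of $C$ on $s$ and $s|_{w=g'(s)}$. No wire of $Z$ is split: the inputs of $g'$ are fixed, and those of $g_w$ are not reachable from $w$. Let $a$ be their common values.

A split wire $v\ne w$ is free, so $g_v|_a$ depends on some split wire. The output is split. Following such dependencies backward from it, we must end at $w$, since the circuit is acyclic. So $w$ is visible under $a$. It is also split, which means that $g_w(a)\ne g'(a)$. □

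### 5.1 Shortest test paths

Under a tame assignment, all visible wires can be found by breadth-first search. In Algorithm 1, each discovered wire $v$ receives a path $P_v$ from $v$ to the output. The experiment $s_v$ fixes $Z$ according to $a$, leaves $P_v$ free, and fixes every other wire to $b$.

**Algorithm 1** Explore

INPUT: a $b$-tame assignment $a$ to a set $Z$ that does not contain the output.

1. Discover the output, give it the one-wire path, and put it in a queue.
2. While the queue is nonempty, remove its first wire $v$. For each undiscovered $u\notin Z$ with $C(s_v|_{u=1-b})\ne C(s_v)$, discover $u$, let $P_u$ be $u$ followed by $P_v$, and append $u$ to the queue.
3. For each discovered $v$, report the bit $\sigma$ with $C(s_v|_{v=\sigma})=C(s_v)$.

**Lemma 10.** *Explore makes $O(N^2)$ VIQs and discovers exactly the wires visible under $a$. For each such $v$, it reports the value of $g_v|_a$ with all remaining inputs equal to $b$.*

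*Proof.* We show by induction that Explore performs breadth-first search backward in $G(a)$. Suppose this holds until $v$ is removed from the queue. Then $P_v$ is a shortest path to the output, and all in-neighbors of the wires after $v$ on $P_v$ have been discovered.

Since $G(a)$ is acyclic and $P_v$ is shortest, $v$ has no in-neighbor on $P_v$, and each later wire has only its predecessor. All other in-neighbors are fixed to $b$ in $s_v$. By tameness, each later wire copies or negates its predecessor. So the output copies or negates $v$, which justifies step 3.

An undiscovered wire $u$ is not an in-neighbor of any later wire. Flipping $u$ therefore changes the output exactly when it changes $v$. By tameness again, this happens exactly when $u\to v$ is an edge. The query bound is immediate. □

### 5.2 Learning tame classes

**Theorem 11.** *Let $\mathcal F$ be a finite tame class of fan-in at most $k$. Circuits over $\mathcal F$ of any depth are learnable in time $N^{O(k)}$, with hypotheses over $\mathcal F$.*

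*Proof.* Run Explore on every tame assignment $a$ to every set $Z$ of at most $2k$ wires other than the output. Reject a candidate gate $g'$ for $w$ if, in some run, all inputs of $g'$ lie in $Z$, the wire $w$ is discovered, and the reported value differs from $g'(a)$. By Lemma 10, the true gate is never rejected.

Suppose $g'$ is wrong for $w$, and take $Z$ and $a$ from Lemma 9. Tameness gives a tame $a'$ on $Z$ with $g'(a')\ne g_w(a')$ and $L(a)\subseteq L(a')$. Every edge of $G(a)$ is then an edge of $G(a')$, so $w$ is visible under $a'$. The run on $a'$ rejects $g'$.

Now repeatedly place a wire that has an unrejected gate whose inputs are already placed, and give it that gate. The first unplaced wire in a topological order of $C$ always qualifies. The result is acyclic and has no wrong gate, so Proposition 1 applies. □

### 5.3 Learning narrow rank gates

With unbounded fan-in we cannot list the candidate gates. Instead we find those cycles of each matroid that can affect the output.

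**Theorem 12.** *Circuits of $c$-narrow rank gates with a given common neutral value are learnable in time $N^{O(c)}$, at any depth and fan-in. Circuits over $\mathcal O$ are learnable in polynomial time with $O(N^4)$ VIQs and hypotheses over $\mathcal O$, and likewise for $\mathcal A$.*

*Proof.* Let the neutral value be 0, so that every assignment is 0-tame. Fix a wire $w$, and let $r$ and $\epsilon$ describe its gate. Extend the matroid to all wires by making the non-inputs loops. It remains $c$-narrow.

Call a set $X$ *accessible* if $w$ is visible under the assignment that gives all of $X$ the value 1. Subsets of accessible sets are accessible. One run of Explore decides whether $X$ is accessible and, if so, returns $\epsilon+r(X)$ modulo 2. Adding the elements of $X$ one at a time therefore determines $r(X)$.

If $\emptyset$ is not accessible, then no gate is wrong for $w$, by Lemma 9, and we give $w$ a constant gate. Otherwise the run on $\emptyset$ gives $\epsilon$, and we proceed as follows.

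*Finding the accessible cycles.* Those of size at most $c$ are found by enumeration. For the others, start with $B=\emptyset$. As long as there is an accessible independent set $B'$ with $|B'|=|B|+1$ and $|B\setminus B'|\le c$, replace $B$ with $B'$. There are at most $N$ replacements, and each search examines $N^{O(c)}$ sets.

Consider the final $B$ and an accessible cycle $K$ with $|K|>c$. The set $B\setminus K$ is independent and lies in the complement of $K$, so narrowness gives $|B\setminus K|\le c$.

If $|K|\ge|B|+2$, we could extend $B\cap K$ to a proper subset $B'$ of $K$ with $|B|+1$ elements. This set is accessible and independent, and $|B\setminus B'|\le c$, so the search would have continued. Hence $|K|\le|B|+1$, and so $|K\setminus B|\le c+1$. Examining all sets that differ from $B$ in at most $2c+1$ elements thus finds every remaining accessible cycle.

*Building the gate.* Let $I_w$ be the set of wires $u$ such that $\{u\}$ is accessible and has rank 1. Define a gate $g'$ with inputs $I_w$ as follows. It scans its inputs of value 1, and keeps each one unless it would complete an accessible cycle with those already kept. It outputs $\epsilon$ plus the number kept, modulo 2. Every member of $I_w$ is a true input of $w$, so these gates form an acyclic circuit.

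Suppose $g'$ is wrong for $w$. Take $a$ from Lemma 9, and let $X$ be its set of ones. Then $X$ is accessible. Hence $X\cap I_w$ consists of all non-loops of $X$, and every cycle in $X$ is accessible. The scan therefore keeps a basis of $X$, so $g'(a)=g_w(a)$, a contradiction. Proposition 1 completes the first claim.

For $\mathcal O$, all cycles have size at most 2. So $O(N^2)$ runs of Explore suffice, and they serve all wires at once. If $w$ has an accessible cycle of size 2, its matroid has rank 1, and we use $\epsilon\oplus\mathrm{OR}(I_w)$. Otherwise every accessible subset of $I_w$ is independent, and we use $\epsilon\oplus\mathrm{XOR}(I_w)$. In either case the gate agrees with $g_w$ on all accessible sets, so the preceding argument applies. The case of $\mathcal A$ is dual. □

## 6 Completing the classification

Theorems 5 and 11 settle the finite classes. For the statement about depth, we combine Proposition 2 with [1, Theorem 19], which learns all circuits of constant fan-in and depth $O(\log N)$ in polynomial time.

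**Theorem 13.** *A finite class is learnable if it is tame, and hard otherwise. Under ETH, in the second case its circuits can be learned in deterministic polynomial time at depth $O(\log N)$, but under no depth bound $\omega(\log N)$.*

Next we consider closure under projection, which is also assumed in the synchronous model of [1].

**Theorem 14.** *Let $\mathcal F$ be any class closed under projection. If there are $b$ and $c$ such that every gate of $\mathcal F$ is a $c$-narrow rank gate with neutral value $b$, then $\mathcal F$ is learnable. Otherwise it is hard.*

*Proof.* If $\mathcal F$ consists of rank gates with a common neutral value, apply Theorem 12 or Theorem 7. Otherwise, for each $b\in\{0,1\}$, choose $f_b\in\mathcal F$ that is not a rank gate with neutral value $b$. The constants and the projections of $f_0$ and $f_1$ form a finite subclass.

If this subclass were tame, the empty assignment would be $b$-tame for some $b$. Lemma 3 would then make $f_b$ a rank gate with neutral value $b$. So the subclass is hard by Theorem 5, and hence so is $\mathcal F$. □

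Repeated inputs eliminate almost all matroids.

**Lemma 15.** *If $f$ and all its identifications are rank gates with neutral value 0, then $f\in\mathcal O$. For neutral value 1, the conclusion is $f\in\mathcal A$.*

*Proof.* Take neutral value 0, and delete the loops of the matroid of $f$. If the remainder has no cycle, or has rank 1, then $f\in\mathcal O$. Otherwise it has rank at least 2 and a cycle $K$ with $|K|\ge2$.

If $|K|\ge3$, choose distinct $u,v\in K$ and put $X=K-u-v$. If $K=\{u,u'\}$, choose $v$ outside the closure of $K$ and put $X=\{u'\}$. In both cases,

$$r(\{u,v\})=2\qquad\text{and}\qquad r(X+u+v)-r(X)=1 .$$

Identify $u$ with $v$. The resulting function depends on the merged variable, but is not sensitive to it when all other variables are 0. This contradicts Lemma 3. □

**Theorem 16.** *Suppose that gates may repeat inputs, and let $\mathcal F$ be any class. If $\mathcal F\subseteq\mathcal O$ or $\mathcal F\subseteq\mathcal A$, then $\mathcal F$ is learnable with $O(N^4)$ VIQs. Otherwise it is hard.*

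*Proof.* Both $\mathcal O$ and $\mathcal A$ are closed under identification, so Theorem 12 gives the first claim.

Otherwise choose $f_0\in\mathcal F\setminus\mathcal O$ and $f_1\in\mathcal F\setminus\mathcal A$. Let $\mathcal F_0$ be the closure of these two functions and the constants under identification. It is finite, so by Theorem 5 it suffices to show that it is not tame.

Suppose it is tame. Place $f_0$ on two input lists that differ only in one argument on which it depends, using a variable $z$ in one list and a new variable $z'$ in the other. The two gates differ somewhere, and only where $z\ne z'$. So for some $b$ there is a $b$-tame assignment $a$ that takes both values 0 and 1.

Consider any projection of any $f\in\mathcal F_0$. Attach all arguments fixed to 0 to one variable that $a$ sets to 0, and all arguments fixed to 1 to one variable that $a$ sets to 1. Attach the remaining arguments to new variables. This is a gate $h$ from $\mathcal F_0$, and $h|_a$ is the given projection.

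Since $a$ is $b$-tame, Lemma 3 shows that every member of $\mathcal F_0$ is a rank gate with neutral value $b$. Lemma 15 now contradicts the choice of $f_b$. □
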